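# Constrained Pure Nash Equilibria in Polymatrix Games on Dense Random Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coordination games on directed graphs it is NP-complete to decide whether prescribed choices of some players extend to a pure Nash equilibrium. We study this question on a random directed graph with $n$ nodes and constant edge probability $p$. Colour sets and bonuses come from a fixed collection of types with positive, generic shares, and the results hold with high probability. For $p\ge 1/2$, and so for almost all directed graphs, every equilibrium is induced by a total order on the colours. For $p<1/2$, every mixed equilibrium of the limiting population game is realised by $e^{\Theta(\sqrt n)}$ exact pure equilibria, and any choices of up to $\sqrt n/\ln^4 n$ players within their supports extend to one of them. Our main theorem allows an arbitrary integer payoff matrix and attaches an explicit constant $\kappa$ to each regular population equilibrium. No pure equilibrium lies near it if $\kappa<0$. There are $e^{(\kappa+o(1))\sqrt n}$ of them if every strongly connected group of undecided types contributes positively to $\kappa$.

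## 1 Introduction

A game with many pure Nash equilibria (NEs) has predictive value only if we can tell which outcomes they allow. Simon and Wojtczak (2017) formalised this with two problems. Given strategies for a subset of the players, ∃NE asks whether some equilibrium agrees with them, and ∀NE asks whether all equilibria do. They studied *coordination games on directed graphs*. Here every player picks a colour from her own set, earns a unit for each predecessor of the same colour, and receives a bonus that depends on her choice.

Their results show a wide gap. The two problems are NP-complete and coNP-complete with just three colours. On a complete graph without bonuses, every equilibrium is obtained by ordering the colours totally and letting each player take her highest one. It is natural to ask which behaviour is typical, and how many edges a network must lose before other equilibria appear.

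We answer this for the random graph $D(n,p)$, in which each directed edge is present independently with a constant probability $p$. The players belong to finitely many types with positive shares. The natural approximation is then a population game, whose equilibria rank the colours with ties allowed. For generic shares we prove the following, with high probability (Theorem 2).

- If $p\ge1/2$, only equilibria induced by total orders exist.
- If $p<1/2$, every population equilibrium in which some type mixes gives rise to $e^{\Theta(\sqrt n)}$ exact pure equilibria. An adversary who sees the graph may prescribe the colours of $\sqrt n/\ln^4n$ players within their supports, and one of these equilibria will agree with her.

This settles ∀NE for all queries and ∃NE for all queries of that size, without reading the edges.

The phenomenon is not special to coordination. Theorem 1 treats any integer payoff matrix and any regular population equilibrium. Exact ties in payoffs create equilibria, while the absence of an edge from a player to herself can create or destroy them. Both effects have order $\sqrt n$ in the exponent, and their sum is an explicit constant $\kappa$ times $\sqrt n$. If the undecided types are strongly connected by influence and $\kappa\neq0$, the sign of $\kappa$ decides whether the population equilibrium has an exact pure counterpart.

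The main difficulty is to pass from the expected number of equilibria to the typical number. There are only $e^{O(\sqrt n)}$ of them, so fluctuations of the usual order $\sqrt n$ in the exponent cannot be ignored. We bound the second moment at a correlation parameter slightly *larger than one*. Analytic continuation then yields many joint strategies with $o(\sqrt n)$ discontented players, and a knockout tournament argument satisfies those players too.

**Related work.** Deciding whether a coordination game on a directed graph has a pure NE is NP-complete (Apt, Simon and Wojtczak 2022). Pure equilibria of games with random payoff tables were studied by Rinott and Scarsini (2000), and on random graphs by Daskalakis, Dimakis and Mossel (2011). Amiet et al. (2021) showed that ties make them numerous. In our model the payoff matrix is fixed and only the graph is random. Purification theorems for large games, such as that of Kalai (2004), give approximate equilibria.

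The closest work is by Anastos, Cooley, Kang and Kwan (2023). In our language, they show that the two-colour anti-coordination game on $D(n,p)$ has a balanced joint strategy in which all but $o(n)$ players best respond, whenever $np(1-p)\to\infty$. They use a second moment and the concentration argument of Frieze (1990). For the undirected graph $G(n,1/2)$, Minzer, Sah and Sawhney (2023) obtain exact balanced equilibria of the two-colour coordination game by a computer-assisted proof. Theorem 2 shows that the directed analogue fails at $p=1/2$.

Some of our tools have precedents in work on the binary perceptron. Perkins and Xu (2021) and Abbe, Li and Sly (2021) prove concentration for its symmetric version. The square-root effect that isolates its solutions reappears in Lemma 3. Estimates for adding one half-space constraint are due to Talagrand (2011), Xu (2021) and Nakajima and Sun (2023), and Lemma 7 is an analogue for cones. Bounding the zeros of a random polynomial by a second moment and Jensen's formula is an idea used by Eldar and Mehraban (2018).

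## 2 Background

Fix a set $M$ of $m$ colours, an integer matrix $A$ indexed by $M\times M$, and a finite set of **types**. Type $\theta$ has a non-empty colour set $C_\theta\subseteq M$ and a bonus $\beta_\theta:C_\theta\to\mathbb Z$. The players are the nodes $V=\{1,\dots,n\}$ of a directed graph without loops. Player $i$ has type $\theta(i)$ and predecessors $N_i$. In a joint strategy $s$ she picks $s(i)\in C_{\theta(i)}$ and receives
$$\sum_{j\in N_i}A(s(i),s(j))+\beta_{\theta(i)}(s(i)).$$
When $A$ is the identity matrix this is an unweighted **coordination game**. Disjoint colour sets give every polymatrix game in which the integer matrix on an edge depends only on the types of its ends.

A **Nash equilibrium** is a joint strategy in which no player gains by changing her colour. A **query** $q$ assigns an available colour to each player in a set $Q\subseteq V$, and $s$ is **consistent** with $q$ if $s|_Q=q$. We call $q$ **short** if $|Q|\le\sqrt n/\ln^4n$. The empty query is allowed.

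Throughout, $p\in(0,1)$ is fixed and the graph is $D(n,p)$. Types are assigned before the graph is drawn, and the number $n_\theta$ of players of type $\theta$ satisfies $n_\theta/n\to\lambda_\theta>0$. We write *whp* for "with probability tending to 1". The letters $c,C$, when used as constants, are positive, independent of $n$, and may change from line to line.

For a distribution $x$ on $M$, let $L_\theta$ be the set of colours $a\in C_\theta$ that maximise $(Ax)_a$. We call $x$ a **population equilibrium** if $x=\sum_\theta\lambda_\theta x^\theta$ for some distributions $x^\theta$ on $L_\theta$. Let $T_\theta$ be the span of the vectors $e_a-e_b$ with $a,b\in L_\theta$. Let $T=\sum_\theta T_\theta$, and let $\Pi$ be the orthogonal projection onto $T$. We call $x$ **regular** if

- **(R1)** the $x^\theta$ can be chosen with support exactly $L_\theta$, and
- **(R2)** the bilinear form $u^{\mathsf T}Av$ is non-degenerate on $T$.

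Write $A_u$ for $u^{\mathsf T}A$, viewed as a function on $M$. Condition (R2) says that for every non-zero $u\in T$, the function $A_u$ is non-constant on some $L_\theta$.

A type is **undecided** if $|L_\theta|\ge2$, and $x$ is **strict** if no type is. An undecided type $\theta'$ **influences** an undecided type $\theta$ if $A_u$ is non-constant on $L_{\theta'}$ for some $u\in T_\theta$. The strongly connected components of this relation are the **components** of $x$.

A query or joint strategy **follows** $x$ if it gives each of its players $i$ a colour from $L_{\theta(i)}$. A joint strategy is **near** $x$ if its vector of colour frequencies is within distance $r_x$ of $x$, where $r_x>0$ is a sufficiently small constant.

We now define the constant attached to a regular $x$. Let $g$ have independent coordinates $g_a\sim N(0,x_a)$. For $h\in T$ the vector $\xi=h+\Pi Ag$ is a non-degenerate Gaussian in $T$. Let $\mathrm{top}_\theta(\xi)$ be the colour $a\in L_\theta$ with the largest $\xi_a$, and let $\pi_\theta(h)$ be its distribution. For distinct $a,b\in L_\theta$ put
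$$\tau_{\theta ab}=\lim_{y\downarrow0}\frac1{2y}\Pr\big[\,|\xi_a-\xi_b|\le y\text{ and }a,b\text{ are the two highest colours in }L_\theta\big]>0 .$$

The function $h\mapsto\sum_\theta\lambda_\theta\,\mathbb E\max_{a\in L_\theta}\xi_a-h\cdot x$ has gradient $\sum_\theta\lambda_\theta\pi_\theta(h)-x$. Its Hessian $v\mapsto\sum_\theta\lambda_\theta\sum_{\{a,b\}}\tau_{\theta ab}(v_a-v_b)^2$ is positive definite on $T$. It tends to infinity with $|h|$, because (R1) gives
$$\sum_\theta\lambda_\theta\max_{a\in L_\theta}h_a-h\cdot x\ge c|h|\qquad(h\in T).\tag{1}$$
So there is a unique $h^*\in T$ with $\sum_\theta\lambda_\theta\pi_\theta(h^*)=x$. This is the familiar inversion of choice probabilities (Hotz and Miller 1993). From now on $\tau_{\theta ab}$ is evaluated at $h^*$. It does not depend on $p$.

Let $d_{ab}=\gcd\{A(a,c)-A(b,c):x_c>0\}$. Put $\gamma_{\theta ab}=d_{ab}$ if $d_{ab}$ divides $\beta_\theta(a)-\beta_\theta(b)$, and $\gamma_{\theta ab}=0$ otherwise. Let $\Delta_{ab}=A(a,a)+A(b,b)-A(a,b)-A(b,a)$. Define
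$$\kappa_\theta=\frac{\lambda_\theta}{\sqrt{p(1-p)}}\sum_{\{a,b\}\subseteq L_\theta}\tau_{\theta ab}\,(\gamma_{\theta ab}-p\Delta_{ab}),\qquad \kappa_K=\sum_{\theta\in K}\kappa_\theta,\qquad\kappa=\sum_\theta\kappa_\theta .$$

**Example 1.** Take the coordination game without bonuses whose colour sets $\{0\}$, $\{1\}$ and $\{0,1\}$ have shares $0.1$, $0.25$ and $0.65$. It has two strict population equilibria and the equilibrium $(1/2,1/2)$. In the latter, a fraction $8/13$ of the third type picks colour $0$. So $\tau$ is the standard normal density at its $8/13$ quantile, and $\kappa\approx0.25\,(1-2p)/\sqrt{p(1-p)}$. □

| Graph class | Population equilibria realised | ∃NE | ∀NE |
|---|---|---|---|
| $D(n,p)$, $p\ge1/2$ | the strict ones | linear time | linear time |
| $D(n,p)$, $p<1/2$ | all | linear time for short queries | linear time |

*Table 1: Coordination games with fixed types and generic shares. Times are in the size of the query. Whp the answers are correct for all the stated queries at once.*

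## 3 Games with an Arbitrary Payoff Matrix

**Theorem 1.** *Let $x$ be a regular population equilibrium. Each of the following holds whp.*

**(a)** *Every NE near $x$ follows $x$, and there are at most $e^{(\kappa+o(1))\sqrt n}$ of them. In particular there is none if $\kappa<0$.*

**(b)** *Suppose that $\kappa_K>0$ for every component $K$. Then, simultaneously for all short queries $q$ that follow $x$, the number of NEs near $x$ consistent with $q$ is $e^{(\kappa+o(1))\sqrt n}$.*

**(c)** *For a suitable constant $C$, a query fixed in advance that constrains at least $C\sqrt n$ undecided players is consistent with no NE near $x$.*

*Moreover, if all population equilibria are regular, then they are finitely many and whp every NE is near one of them.*

In a game without bonuses, part (b) applies to every regular $x$ as soon as $p\Delta_{ab}<1$ for all $a,b$. For larger $p$ pure equilibria can disappear altogether.

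**Example 2.** Let a single type play rock–paper–scissors, with payoff $1$ for a win, $0$ for a draw and $-4$ for a loss. The only population equilibrium is uniform, and it is regular. Here $\gamma_{\theta ab}=1$ and $\Delta_{ab}=3$. So whp a pure NE exists if $p<1/3$, and whp none exists if $p>1/3$. □

Call player $i$ **content** in $s$ if $s(i)\in L_{\theta(i)}$ and no other colour of $L_{\theta(i)}$ pays her more. This event depends only on $N_i$, so these events are independent for different players.

Let $k$ be the vector of colour counts of $s$, and let $k_{\theta a}$ count the players of type $\theta$ and colour $a$. The probability that such a player is content depends only on $\theta$, $a$ and $k$. We denote it by $P_{\theta a}$, and put $P_\theta=\sum_{a\in L_\theta}P_{\theta a}$. For a family $\mathcal F$ of joint strategies with colour counts $k$,
$$\mathbb E\,\#\{s\in\mathcal F:\text{all players are content}\}=\Pr[\hat s\in\mathcal F]\prod_\theta P_\theta^{\,n_\theta},\tag{2}$$
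where in $\hat s$ the players choose independently with probabilities $P_{\theta a}/P_\theta$.

Put $\sigma=\sqrt{np(1-p)}$, $h(k)=(p/\sigma)\Pi Ak$ and $\varepsilon_n=(\ln n)/\sqrt n$. Let $s,s'$ both have colour counts $k$, and let $\nu_{cc'}$ be the fraction of players coloured $c$ in $s$ and $c'$ in $s'$. With independent $g_{cc'}\sim N(0,\nu_{cc'})$, define
$$\xi=h(k)+\sum_{c,c'}g_{cc'}\,\Pi Ae_c,\qquad\xi'=h(k)+\sum_{c,c'}g_{cc'}\,\Pi Ae_{c'},$$
$$\Phi_{\theta ab}=\Pr[\mathrm{top}_\theta(\xi)=a,\ \mathrm{top}_\theta(\xi')=b].$$
The next two lemmas are proved in the appendix.

**Lemma 1.** *Suppose that $s,s'$ follow $x$, that $k/n\to x$ and that $h(k)$ is bounded. Then player $i$ is content in both with probability $\Phi_{\theta(i)s(i)s'(i)}+O(\varepsilon_n)$. This includes the case $s=s'$.*

**Lemma 2.** *If $|k/n-x|\le r_x$, then $P_\theta=1+O(n^{-1/2})$. If also $k$ is supported on the support of $x$, $k/n\to x$ and $h(k)\to h^*$, then $P_\theta^{\,n_\theta}=e^{(\kappa_\theta+o(1))\sqrt n}$.*

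*Proof of Theorem 1, except (b).* In a joint strategy near $x$, a colour outside $L_\theta$ is a best response for type $\theta$ with probability at most $e^{-cn}$, by Hoeffding's inequality. There are $n^{O(1)}$ count vectors. By Lemma 2, the expected number of NEs near $x$ that do not follow $x$ is therefore at most $e^{O(\sqrt n)-cn}$.

Among joint strategies near $x$ that follow $x$, call the counts **plausible** if $|k_{\theta a}/n_\theta-P_{\theta a}|\le n^{-1/6}$ for all $\theta$ and $a\in L_\theta$. By (2) and Hoeffding's inequality, all other counts contribute at most $e^{O(\sqrt n)-cn^{2/3}}$.

Take any sequence of plausible counts. Suppose that $|h(k)|\to\infty$ along a subsequence, with limiting direction $v$. Then $P_{\theta a}\to0$ unless $a$ maximises $v$ on $L_\theta$. So $v\cdot k/n\to\sum_\theta\lambda_\theta\max_{L_\theta}v$, which contradicts (1) when $r_x$ is small. Thus $h(k)$ is bounded.

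Every limit point $y$ of $k/n$ now satisfies $y-x\in T$ and $\Pi A(y-x)=0$, so $y=x$ by (R2). By Lemma 1, every limit point $h$ of $h(k)$ satisfies $\sum_\theta\lambda_\theta\pi_\theta(h)=x$, so $h=h^*$. Lemma 2, (2) and Markov's inequality give (a). In (c), the probability in (2) is at most $e^{-cC\sqrt n}$, which suffices for large $C$.

By (R2), a regular equilibrium is determined by its sets $L_\theta$, so there are finitely many. Suppose that all population equilibria are regular. By compactness, a joint strategy that is near none of them has at least $cn$ players who can each gain $cn$ in expectation by deviating. It is an NE with probability at most $e^{-cn^2}$, and there are at most $m^n$ joint strategies. □

For (b) we first choose the counts. By (R2), adding a vector of $T$ of length $o(1)$ to $\sum_\theta(n_\theta/n)x^\theta$ gives a point $x^{(n)}$ with $\Pi Ax^{(n)}=0$. It is a regular equilibrium for the shares $n_\theta/n$, with the same sets $L_\theta$. Let $h^{(n)}\to h^*$ and $\pi^{(n)}_\theta$ be the corresponding minimiser and choice distributions.

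Choose bounded $z_\theta\in T_\theta$ with $\Pi A\sum_\theta z_\theta=h^{(n)}$. Round $n_\theta\pi_\theta^{(n)}+(\sigma/p)z_\theta$ to integers $k_{\theta a}$, $a\in L_\theta$, with sum $n_\theta$. Then $k/n=x^{(n)}+O(n^{-1/2})$ and $h(k)=h^{(n)}+O(n^{-1/2})$. Lemma 1 gives
$$k_{\theta a}/n_\theta=P_{\theta a}+O(\varepsilon_n).\tag{3}$$
These counts stay fixed until the end of Section 4. Put $t=\sqrt n/\ln^{5/2}n$.

**Proposition 1.** *Let $K$ be a component with $\kappa_K>0$ and let $V_K$ be its set of players. Fix the colours of all other players in accordance with the counts $k_{\theta a}$. Let $q$ be a short query on $V_K$ that follows $x$. Let $\Omega$ be the set of completions that have these counts and are consistent with $q$. Let $Z$ count those in which all of $V_K$ is content. Then $Z\ge e^{(\kappa_K-o(1))\sqrt n}$ with probability at least $1-e^{-t}$, uniformly in $q$ and the fixed colours.*

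*Proof of Theorem 1(b).* Fix $q$. Order the components so that no type influences a type in an earlier component. Among joint strategies that follow $x$, whether a player is content does not depend on the choices in later components.

Reveal the sets $N_i$ one component at a time. Before $K$ is revealed, we have a set of colourings of the earlier components that have the chosen counts, agree with $q$, and make all their players content. Apply Proposition 1 to each of them. By Markov's inequality, with probability at least $1-2e^{-t}$, at least half of them have $e^{(\kappa_K-o(1))\sqrt n}$ or more extensions to $K$.

So with probability $1-O(e^{-t})$, at least $e^{(\kappa-o(1))\sqrt n}$ joint strategies consistent with $q$ make everybody content. There are only $e^{o(t)}$ short queries, so whp this holds for all of them.

Finally, consider joint strategies with counts $k$ in which everybody is content but some player prefers a colour outside her $L_\theta$. Their expected number is at most $e^{O(\sqrt n)-cn}$. So whp all the joint strategies found are NEs. The upper bound is (a). □

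## 4 Games with a Single Component

In this section we prove Proposition 1. Let $T_K=\sum_{\theta\in K}T_\theta$. We first note that (R2) holds on $T_K$.

Let $T'$ be the space of the first component in the above order, and $T''$ the sum of the others. Then $u^{\mathsf T}Av=0$ for $u\in T'$ and $v\in T''$, so (R2) gives $\dim T'+\dim T''\le\dim T$. Hence $T=T'\oplus T''$, the form is block triangular, and both diagonal blocks are non-degenerate. Induction proves the claim. In particular, for $u,u'\in T_K$,
$$A_u(c)+A_{u'}(c')=0\ \text{ for all }\theta\in K\text{ and }c,c'\in L_\theta\quad\Longrightarrow\quad u=u'=0.\tag{4}$$

For $\theta\in K$ the numbers $P_{\theta a}$ are bounded away from $0$ and $1$. Identity (2) applied to $V_K$, together with (3) and Stirling's formula, gives
$$\mathbb EZ=e^{-O(|Q|+\ln^2n)}\prod_{\theta\in K}P_\theta^{\,n_\theta}=e^{-o(t)}\prod_{\theta\in K}P_\theta^{\,n_\theta}=e^{(\kappa_K+o(1))\sqrt n}.\tag{5}$$

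### Pairs of joint strategies

The **pattern** of a pair $s,s'\in\Omega$ records, for $\theta\in K$ and $a,b\in L_\theta$, the number $n\nu_{\theta ab}$ of players of type $\theta$ coloured $a$ in $s$ and $b$ in $s'$. There are $n^{O(1)}$ patterns. The pattern determines $\Phi$, and also the probability $P_{\theta ab}$ that such a player is content in both.

Let $\delta n$ be the least number of players $i\in V_K$ that violate $s'(i)=f_{\theta(i)}(s(i))$, over all choices of maps $f_\theta:L_\theta\to L_\theta$. For given $s$ and $1/n\le y\le1/4$,
$$\#\{s':\delta\le y\}\le e^{Cny\ln(1/y)}.\tag{6}$$

A pair is **close** if $\delta<n^{-2/3}$. It is **far** if all $\nu_{\theta ab}\ge\eta$, where $\eta$ is the constant in the next lemma. Otherwise it is **intermediate**. Products over $i$ range over $V_K$.

**Lemma 3.** *There are $\eta,c>0$ such that, for large $n$, every intermediate pattern and every $0\le y\le c\sqrt\delta$ satisfy*
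$$\sum_{(s,s')\text{ with this pattern}}\ \prod_i\big(\Phi_{\theta(i)s(i)s'(i)}+y\big)\le e^{-cn\sqrt\delta}.$$

**Lemma 4.** *For a far pattern and $\theta\in K$, all $P_{\theta ab}$ are at least $c$, and $\sum_{a,b}P_{\theta ab}=P_\theta^2+O(1/n)$.*

Both are proved in the appendix.

### A second moment beyond correlation one

For $s\in\Omega$ write $P_i(s)=P_{\theta(i)s(i)}$, and let $X_i(s)$ be the indicator that $i$ is content, divided by $P_i(s)$. Define the random polynomial
$$W(\zeta)=\frac1{|\Omega|}\sum_{s\in\Omega}\prod_i\big(1+\zeta(X_i(s)-1)\big)=\sum_jW_j\zeta^j .$$
The product $\prod_iP_i(s)$ is the same for all $s\in\Omega$, so $W(1)=Z/\mathbb EZ$. Also $W_0=1$. By independence of the sets $N_i$, the $W_j$ are orthogonal and
$$\begin{aligned}\sum_jz^j\,\mathbb EW_j^2&=\frac1{|\Omega|^2}\sum_{s,s'}\prod_i\big(1+z\operatorname{Cov}(X_i(s),X_i(s'))\big)\\&=\frac1{(\mathbb EZ)^2}\sum_{s,s'}\prod_i\big((1-z)P_i(s)P_i(s')+zP_{\theta(i)s(i)s'(i)}\big).\end{aligned}\tag{7}$$

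A bound on (7) at some $z>1$ would make $\mathbb EW_j^2$ decay exponentially. Pairs with small $\delta$ prevent such a bound. However, they matter only in degrees of order $n$, which we can filter out.

**Lemma 5.** *There is $\alpha>0$ such that, for large $n$, $\sum_j\mathbb EW_j^2\le e^t$ and $\mathbb EW_j^2\le e^{t-\alpha j}$ for all $j\le\alpha n$.*

*Proof.* Let $z$ be real and within a small constant of $1$. For a far pattern, Lemma 4 shows that the factors in the second line of (7) are non-negative, and that for a player of type $\theta$ they sum over $(a,b)$ to $P_\theta^2+O(1/n)$. By (5), the far pairs contribute at most $e^{o(t)}$.

At $z=1$ the intermediate pairs contribute $o(1)$, by Lemmas 1 and 3. By (6), the close pairs contribute at most $e^{O(n^{1/3}\ln n)}/\mathbb EZ=o(1)$. This proves the first claim.

Let $y_0>0$ be a small constant and put $\omega=c_1\sqrt{y_0}$. Split (7) as $F(z)+\sum_jb_jz^j$, where $F$ collects the pairs with $\delta>y_0$. For $|\ln z|\le3\omega$, every factor in the second line of (7) has absolute value at most $\Phi_{\theta(i)s(i)s'(i)}+O(\omega+\varepsilon_n)$. Choose $c_1$ small, independently of $y_0$. Then Lemma 3 and the bound for far pairs give
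$$|F(z)|\le e^{o(t)}\qquad\text{for }|\ln z|\le3\omega.\tag{8}$$

Next we bound $b_j$. By the Cauchy–Schwarz inequality, the coefficient of $z^j$ in a product from the first line of (7) is at most, in absolute value, the same coefficient for $s'=s$. That coefficient equals $\Pr[B=j]/\prod_iP_i(s)$, where $B$ is a sum of independent Bernoulli variables with means $1-P_i(s)$. Using (6) and $\mathbb EZ\ge1$, we get
$$|b_j|\le e^{Cny_0\ln(1/y_0)}\Pr[B=j].$$
Moreover $\Pr[B\le c_2n]\le e^{-c_2n}$ for a constant $c_2>0$ independent of $y_0$.

For $0\le j\le n$ define the non-negative weights
$$\varphi(j)=e^{y_0j}\Big(1-\sinh^4\frac j{2n}\Big)^{\lfloor\omega n\rfloor}.$$
We always have $\varphi(j)\le e^{y_0n}$. For $j\ge c_2n$ we have $\varphi(j)\le\exp(y_0n-\lfloor\omega n\rfloor c_2^4/16)$. Since $y_0\ln(1/y_0)=o(\sqrt{y_0})$ as $y_0\to0$, we can fix $y_0$ so small that $y_0\le\omega$ and $\sum_j\varphi(j)|b_j|\le1$ for large $n$.

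The Laurent polynomial
$$\Big(1-\tfrac1{16}(w+w^{-1}-2)^2\Big)^{\lfloor\omega n\rfloor}=\sum_{|l|\le2\omega n}a_lw^l$$
takes values in $[0,1]$ on the unit circle, so $|a_l|\le1$. Substituting $w=e^{j/n}$ gives $\varphi(j)=\sum_la_lz_l^{\,j}$, where $z_l=e^{y_0+l/n}$. Each $z_l$ is covered by (8). Therefore
$$\sum_j\varphi(j)\,\mathbb EW_j^2=\sum_la_lF(z_l)+\sum_j\varphi(j)b_j\le e^t .$$
All terms on the left are non-negative. Also $\varphi(j)\ge\exp(y_0j-\omega j^4/n^3)\ge e^{y_0j/2}$ when $j/n$ is at most a small constant. The second claim follows. □

### Leaving few players discontented

For $U\subseteq V_K$, let $S_U$ be the set of $s\in\Omega$ in which all players of $V_K\setminus U$ are content.

**Lemma 6.** *With probability at least $1-e^{-2t}$ there is a set $U$ with $|U|\le Ct\ln n$ and $|S_U|\ge e^{-Ct\ln n}\,\mathbb EZ$.*

*Proof.* By Lemma 5 and Markov's inequality, $|W_j|\le e^{2t-\alpha j/2}$ for all $j\le\alpha n$, except with probability $O(ne^{-3t})$. In that case $f(\zeta)=\sum_{j\le\alpha n}W_j\zeta^j$ satisfies $f(0)=1$, and $|f|\le e^{3t}$ on the disc of radius $e^{\alpha/4}$.

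By Jensen's formula, $f$ has $O(t)$ zeros $\zeta_l$ in the disc of radius $e^{\alpha/8}$. Write $f=f_0\prod_l(\zeta-\zeta_l)$. The maximum principle gives $|f_0|\le e^{Ct}$ on the larger disc, and $|f_0(0)|\ge e^{-O(t)}$. On the smaller disc $Ct-\ln|f_0|$ is harmonic and non-negative. Harnack's inequality then gives $|f_0|\ge e^{-O(t)}$ on the unit disc.

Let $\vartheta=C_2t\ln n/n$ with $C_2\ge1$, and take $n$ equally spaced points in $[1-2\vartheta,1-\vartheta]$. Since there are $o(n)$ zeros, one of these points is at distance at least $n^{-2}$ from all of them. At that point
$$|f(\zeta)|\ge e^{-C_1t\ln n},$$
where $C_1$ does not depend on $C_2$.

Now let $\zeta$ be any of the $n$ points. By orthogonality and Lemma 5, $\mathbb E(W(\zeta)-f(\zeta))^2\le e^{t-2\alpha\vartheta n}$. Also, $W(\zeta)$ is the average of
$$W^U=\frac1{|\Omega|}\sum_s\prod_{i\notin U}X_i(s)\le\frac{|S_U|}{\mathbb EZ}$$
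over a random set $U$ that contains each player independently with probability $1-\zeta$. As $\mathbb EW^U=1$, the sets with $|U|>12\vartheta n$ contribute at most $e^{-\vartheta n}$ in expectation.

Take $C_2$ large. Except with probability $e^{-3t}$, both this contribution and $|W(\zeta)-f(\zeta)|$ are below $\frac13e^{-C_1t\ln n}$ at all $n$ points. At the point found above we use $W(\zeta)\ge0$. It follows that some $U$ with $|U|\le12\vartheta n$ has $W^U\ge\frac13e^{-C_1t\ln n}$. □

### Satisfying the remaining players

**Lemma 7.** *Let $i\in V_K$ and $1\le R=o(\sqrt n)$. Fix $m2^R$ pairwise far members of $\Omega$. The probability that $i$ is content in none of them is at most $Ce^{-cR}$.*

The proof is in the appendix.

*Proof of Proposition 1.* There are $e^{O(t\ln^2n)}$ sets $U$ of the size allowed in Lemma 6, and $t\ln^2n=o(\sqrt n)$. Apply Lemmas 1 and 3 with $y=C\varepsilon_n$. Omitting the factors of the players in $U$ costs at most $y^{-|U|}=e^{o(\sqrt n)}$. So, except with probability $e^{-cn^{2/3}}$, none of the sets $S_U$ contains an intermediate pair.

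Fix $U$ and reveal $N_i$ for $i\notin U$, which determines $S_U$. Suppose that $S_U$ is as large as in Lemma 6 and has no intermediate pair. Let $\Lambda=C_3t\ln^2n$. Reveal the sets $N_i$, $i\in U$, one at a time, and discard the joint strategies in which $i$ is not content.

Let $S$ be the current set, and suppose that $|S|\ge e^{-\Lambda}|S_U|$. By (5) and (6), two independent uniform members of $S$ fail to be far with probability at most $e^{-\kappa_K\sqrt n/2}$.

Let $R=O(\Lambda)$ and $N=m2^R$. Let $\varrho$ be the probability that the next step keeps less than a fraction $1/(2N)$ of $S$. Then $N$ independent uniform members of $S$ are all discarded with probability at least $\varrho/2$. Lemma 7 gives
$$\varrho/2\le Ce^{-cR}+N^2e^{-\kappa_K\sqrt n/2}.$$
Hence, for $0\le y\le\Lambda$, the step lowers $\ln|S|$ by at least $y$ with conditional probability at most $Ce^{-cy}$.

Truncate each loss at $\Lambda$, and stop when the total reaches $\Lambda$. The truncated losses have bounded conditional exponential moments of order $c/2$. So the total reaches $\Lambda$ with probability at most $C^{|U|}e^{-c\Lambda/2}$. For large $C_3$, the sum of these probabilities over all $U$ is below $e^{-2t}$. Together with Lemma 6, this gives $Z\ge e^{-O(t\ln^2n)}\,\mathbb EZ$ with probability at least $1-e^{-t}$. Now apply (5). □

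## 5 Coordination Games

Let $A$ be the identity matrix. A population equilibrium $x$ ranks the colours by their frequencies, and $L_\theta$ consists of the highest-ranked colours of $C_\theta$. If $x$ is strict, exactly one joint strategy follows it. That joint strategy is induced by any total order that refines the ranking.

Call the shares **generic** if no two disjoint non-empty sets of types have total shares in a ratio $j/j'$ with $1\le j,j'\le m$. This excludes finitely many hyperplanes, and it always holds when there is a single type. Let $E_p$ be the set of all population equilibria if $p<1/2$, and the set of strict ones if $p\ge1/2$.

**Theorem 2.** *In a coordination game with generic shares, $E_p$ is finite and whp the following hold.*

**(a)** *If $p\ge1/2$, the NEs are exactly the joint strategies that follow a member of $E_p$.*

**(b)** *If $p<1/2$, each non-strict $x$ has $\exp\big((c_x+o(1))(1-2p)\sqrt{n/(p(1-p))}\big)$ NEs near it, where $c_x=\sum_\theta\lambda_\theta\sum_{\{a,b\}\subseteq L_\theta}\tau_{\theta ab}>0$.*

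**(c)** *A short query is consistent with some NE if and only if it follows some $x\in E_p$.*

**(d)** *A query $q$ of any size is consistent with every NE if and only if $L_{\theta(i)}=\{q(i)\}$ for all $i\in Q$ and all $x\in E_p$.*

*Proof.* We first show that every population equilibrium $x$ is regular. Condition (R2) holds because $A$ is positive definite. For (R1), choose the $x^\theta$ with maximal supports, and join $\theta$ to $a$ when $x^\theta_a>0$.

Suppose that $a\in L_\theta$ is not joined to $\theta$. If a path connects them, we can shift a little mass around the resulting cycle and enlarge the support, a contradiction. Otherwise they lie in different connected parts of this bipartite graph. All colours in both parts have frequency $x_a>0$. The shares of the two parts are then in the ratio of their numbers of colours, contrary to genericity.

We have $\gamma_{\theta ab}=1$ and $\Delta_{ab}=2$, so $\kappa_\theta$ has the sign of $1-2p$ for every undecided type. Theorem 1 now gives (b), and gives (a) for $p>1/2$.

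Let $p=1/2$ and let $x$ be non-strict. We show that the expected number of NEs near $x$ tends to $0$. It suffices to consider colour counts $k$ that come from plausible counts.

Take independent $Y_a\sim\mathrm{Bin}(k_a-1,p)$ and $B_a\sim\mathrm{Bin}(1,p)$ for $a\in L_\theta$. The payoffs of a player of colour $a$ are distributed as $Y_a+\beta_\theta(a)$ for keeping it and $Y_b+B_b+\beta_\theta(b)$ for switching to $b$. She is content only if $a$ maximises $Y+\beta_\theta$ and $B_b=0$ for all other maximisers $b$. If $J$ is the number of maximisers, then
$$P_\theta\le\mathbb E\big[J\,2^{1-J}\big]\le1 .$$

By (2), the vector $k$ contributes at most the probability that $\hat s$ has colour counts $k$. This is $O(n^{-1/2})$, because some type is undecided. Let $\mu(k)$ be the expected colour counts of $\hat s$. By Hoeffding's inequality, the vectors with $|k-\mu(k)|>\sqrt n\ln^2n$ contribute $o(1)$ in total.

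Let $k,k'$ be two of the remaining vectors. Then $h(k)-h(k')=(p/\sigma)(k-k')$, and both $h(k)$ and $h(k')$ tend to $h^*$. In particular the variances $k/n$ and $k'/n$ in Lemma 1 differ by $O(n^{-1/2})$. That lemma and the positive definite Hessian of Section 2 give
$$c\sqrt n\,|k-k'|-O(\sqrt n\ln n)\le|\mu(k)-\mu(k')|\le|k-k'|+2\sqrt n\ln^2n .$$
So $|k-k'|=O(\ln^2n)$. Only $(\ln n)^{O(1)}$ vectors remain, and their total contribution is $o(1)$. This proves (a) for $p=1/2$.

For every $p$, we now know that whp each NE follows a member of $E_p$. By Theorem 1(b), each short query that follows a member of $E_p$ is consistent with an NE. This is (c). Applying it to queries on one player gives (d). □

The set $E_p$ does not depend on $n$ or on the graph, which gives the running times in Table 1. Since $D(n,1/2)$ is uniform over directed graphs, the description of equilibria by total orders holds for almost all of them.

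## 6 Conclusions

For fixed types with generic shares, the constrained equilibria of a coordination game on a dense random directed graph can be read off the population game, for all ∀NE queries and all short ∃NE queries. Mixed population equilibria survive exactly when $p<1/2$. By Theorem 1(c), the number of undecided players that can be prescribed near such an equilibrium is of order $\sqrt n$, up to logarithmic factors.

For general matrices, Theorem 1 does not decide existence when $\kappa\ge0$ but some component has $\kappa_K\le0$. We have also not treated irregular equilibria or sparse graphs. Finally, our proof does not construct the equilibria, and the decision rules do not certify their answers for a given graph. We do not know whether an equilibrium near a non-strict $x$ can be found in polynomial time.

## Appendix: Proofs of the remaining lemmas

We use the following fact.

**(F)** Take a fixed number of independent binomial variables, each with $\Theta(n)$ trials and success probability $p$. The probability that $j$ fixed, linearly independent linear forms in them all lie in given intervals of bounded length is $O(n^{-j/2})$.

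To see this, choose $j$ variables on which the forms have an invertible minor and condition on the others. Only $O(1)$ values remain possible, and each has probability $O(n^{-j/2})$.

*Proof of Lemma 1.* By the theorem of Komlós, Major and Tusnády, a $\mathrm{Bin}(N,p)$ variable with $N\le n$ can be coupled with a normal variable of the same mean and variance so that they differ by at most $C\ln n$, except with probability $1/n$.

Give $i$ a loop with probability $p$, and apply this coupling to her number of predecessors in each class $(c,c')$. The loop and the bonuses change payoffs by $O(1)$. So, except with probability $O(1/n)$, her payoff differences within $L_{\theta(i)}$, divided by $\sigma$, are within $O(\varepsilon_n)$ of the corresponding differences of $\xi$ and $\xi'$. Each of the latter has bounded density, and the claim follows. □

*Proof of Lemma 2.* Mark one player of each colour in $L_\theta$. Let $J$ contain each player independently with probability $p$. Let $B_a$ indicate that the marked player of colour $a$ is in $J$, and let $Y_c$ count the unmarked players of colour $c$ in $J$. Then $P_\theta=\mathbb EN$, where $N$ counts the $a\in L_\theta$ that are best in $L_\theta$ against $J$ with the marked player of colour $a$ removed.

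Put $U_a=(AY)_a+\beta_\theta(a)$. Let $D$ be a constant larger than the effect of the marked players on any payoff difference. If one $U_a$ exceeds the others in $L_\theta$ by more than $D$, then $N=1$. By (R2) and (F), this fails with probability $O(n^{-1/2})$, which is the first claim. Likewise, three of the $U_a$ lie within $2D$ of each other with probability $O(1/n)$.

It remains to consider, for each pair $a,b$, the events that $U_a-U_b=y$ with $|y|\le D$ and all other colours of $L_\theta$ are more than $D$ below both. Let $w=A(a,\cdot)-A(b,\cdot)$, restricted to the support of $x$. The possible values of $y$ lie in $\beta_\theta(a)-\beta_\theta(b)+d_{ab}\mathbb Z$. For each of them the event has probability
$$(d_{ab}\tau_{\theta ab}+o(1))/\sigma .$$

Indeed, the integer vectors $Y$ with a given value of $w\cdot Y$ form a translate of a lattice of covolume $|w|/d_{ab}$ in a hyperplane. On the range $|Y-\mathbb EY|\le r\sigma$, the de Moivre–Laplace local limit theorem turns the probability into a Riemann sum. Its integral, divided by $|w|$, tends to $\tau_{\theta ab}$ as $r\to\infty$.

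For the remaining range, note that $w\ne0$ and $w\cdot x=0$, so $w$ has at least two non-zero entries. Whichever coordinate of $Y$ deviates, we can apply (F) to another one. So this range has probability $O(r^{-2}/\sigma)$, and we let $r\to\infty$.

Put $H_a=\sum_{c\in L_\theta\setminus\{a\}}B_cw_c$, and define $H_b$ in the same way. On the event above,
$$N-1=\mathbf 1[y\ge-H_a]-\mathbf 1[y>-H_b].$$
The sum of this over the possible $y$ is $(H_a-H_b+\gamma_{\theta ab})/d_{ab}$. Also $\mathbb E(H_a-H_b)=p(w_b-w_a)=-p\Delta_{ab}$. Since the $B_c$ are independent of $Y$,
$$P_\theta=1+\frac1\sigma\Big(\sum_{\{a,b\}\subseteq L_\theta}\tau_{\theta ab}(\gamma_{\theta ab}-p\Delta_{ab})+o(1)\Big).$$
Raising this to the power $n_\theta$ gives the second claim. □

*Proof of Lemma 3.* Project $\xi$ and $\xi'$ onto $T_K$. They have bounded mean and the same covariance $\Sigma$, which is uniformly positive definite. For $u\in T_K$ let
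$$\Sigma'(u)=\operatorname{Var}(u\cdot\xi'\mid\xi)=\min_{u_0\in T_K}\sum_{c,c'}\nu_{cc'}\big(A_u(c')-A_{u_0}(c)\big)^2.\tag{9}$$
For $\theta\in K$ put $\rho_\theta=\max_{a,b\in L_\theta}\Sigma'(e_a-e_b)^{1/2}$.

*Step 1.* For every non-constant function $f$ on $L_\theta$ and every function $f_0$,
$$\Pr\big[f(\mathrm{top}_\theta\,\xi')\ne f_0(\mathrm{top}_\theta\,\xi)\big]\ge c\rho_\theta.\tag{10}$$

By the triangle inequality there are $a,b$ with $f(a)\ne f(b)$ and $\Sigma'(e_a-e_b)^{1/2}\ge\rho_\theta/2$. Let $\xi''$ be a copy of $\xi'$ that is conditionally independent of it given $\xi$. Write $\xi'=z+v$ and $\xi''=z-v$. Then $z$ and $v$ are independent Gaussians with covariances $\Sigma-\Sigma'/2\succeq\Sigma/2$ and $\Sigma'/2$.

With probability at least $1/4$ we have $|v|\le C$ and $|v_a-v_b|\ge\rho_\theta/10$. With probability at least $c\rho_\theta$ we have $|z_a-z_b|<\rho_\theta/10$, while $z_a$ and $z_b$ exceed the other coordinates in $L_\theta$ by more than $2C$. If both happen, the top colours of $\xi'$ and $\xi''$ are $a$ and $b$ in some order. One of them then disagrees with $f_0(\mathrm{top}_\theta\,\xi)$ under $f$, which proves (10).

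*Step 2.* Some $\theta\in K$ has $\rho_\theta\ge c\sqrt\delta$.

By the definition of $\delta$, there are $\theta'$, $a$ and $b\ne b'$ with $\nu_{\theta'ab},\nu_{\theta'ab'}\ge c\delta$. By (R2) on $T_K$, some difference $u$ of two unit vectors from one set $L_\theta$ has $A_u(b)\ne A_u(b')$. These two classes alone contribute at least $c\delta$ to (9).

*Step 3.* Consider a limit of patterns that has $\delta>0$ and satisfies $\nu_{\theta ab}=\lambda_\theta\Phi_{\theta ab}$ for all $\theta\in K$ and $a,b\in L_\theta$. We claim that all $\nu_{\theta ab}$ are positive. Steps 1 and 2 apply to such limits as well.

Let $H$ be the kernel of $\Sigma'$. If $H=0$, then $(\xi,\xi')$ is non-degenerate and the claim holds. Suppose that $H\ne0$, and let $K_0=\{\theta\in K:T_\theta\subseteq H\}$.

If $u\in H$, then by (9) there is $u_0$ with $A_u(b)=A_{u_0}(a)$ whenever $\Phi_{\theta ab}>0$. If this $A_u$ is non-constant on $L_\theta$, then (10) gives $\rho_\theta=0$, that is, $\theta\in K_0$. So $K_0$ is non-empty, by (R2) on $T_K$, and no type in $K\setminus K_0$ influences a type in $K_0$. As $K$ is strongly connected, $K_0=K$. Then all $\rho_\theta$ vanish, contrary to Step 2.

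*Step 4.* Let the players draw pairs $(a,b)$ independently, with probabilities proportional to $\Phi_{\theta ab}+y$. The sum in the lemma is at most $e^{m^2yn}$ times the probability that the draws have the given pattern.

Suppose first that $\delta\le\delta_1$, for a small constant $\delta_1$. Take $\theta$ from Step 2 and the map $f_\theta$ from the definition of $\delta$. By (10), each player of type $\theta$ violates $b=f_\theta(a)$ with probability at least $c\sqrt\delta$. The pattern allows at most $\delta n$ violations, which is less than half their expected number. By Chernoff's bound its probability is at most $e^{-cn\sqrt\delta}$.

Now let $\delta>\delta_1$. By Step 3 and compactness, we can choose $\eta$ so that for large $n$ every such pattern with an entry below $\eta$ differs from $((n_\theta/n)\Phi_{\theta ab})$ by at least a constant. For small $y$, Hoeffding's inequality bounds its probability by $e^{-cn}$.

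In both cases the factor $e^{m^2yn}$ is absorbed once $y/\sqrt\delta$ is at most a small constant. □

*Proof of Lemma 4.* By (4), for a far pattern the covariance of $(\xi,\xi')$ on $T_K\times T_K$ is uniformly positive definite. So $\Phi_{\theta ab}\ge c$, and Lemma 1 gives the first claim.

For each $a,b\in L_\theta$, mark a player $i_{ab}$ coloured $a$ in $s$ and $b$ in $s'$. Let $J$ contain each player independently with probability $p$. Let $\chi_{ab}$ indicate that $a$ is best in $L_\theta$ against $J\setminus\{i_{ab}\}$ under $s$. Let $\chi'_{ab}$ indicate the same for $b$ under $s'$. Then $P_{\theta ab}=\mathbb E\chi_{ab}\chi'_{ab}$.

Condition on the unmarked part of $J$. By symmetry, the conditional mean of $\chi_{ab}$ does not depend on $b$. Let $N$ be its sum over $a$, and define $N'$ analogously. Then $\mathbb EN=\mathbb EN'=P_\theta$.

Suppose that under $s'$ one colour leads by more than the marked players can change. Then $N'=1$, and the conditional mean of $\sum_{a,b}\chi_{ab}\chi'_{ab}$ is $N=N+N'-1$. The same holds with $s$ and $s'$ exchanged.

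Otherwise one payoff difference under $s$ and one under $s'$ are both bounded. By (4), these are linearly independent forms in the binomial counts of the classes of the pattern. So this has probability $O(1/n)$ by (F). Hence $\sum_{a,b}P_{\theta ab}=2P_\theta-1+O(1/n)$, which is $P_\theta^2+O(1/n)$ by Lemma 2. □

*Proof of Lemma 7.* Keep $2^R$ of the joint strategies that give $i$ the same colour $a$. For $b\in L_{\theta(i)}\setminus\{a\}$ put $w_b=A(a,\cdot)-A(b,\cdot)$.

Split $V\setminus\{i\}$ into groups $G_1,\dots,G_R$ of size at most $2n/R$. We require that, for each pair of the kept joint strategies, every group contains at least $\eta n/(2R)$ players from each class of its pattern. A random split fails with probability $O(4^RRe^{-cn/R})<1$, so such a split exists. Define
$$Y^l_b(s)=\sqrt{R/n}\sum_{j\in G_l}\big(\mathbf 1[j\in N_i]-p\big)\,w_b(s(j)).$$
These variables are centred and uniformly sub-Gaussian, and they are independent for different $l$. Since $h(k)$ is bounded, $i$ is content in $s$ whenever $\sum_lY^l_b(s)\ge C\sqrt R$ for all $b$.

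We run a knockout tournament with $R$ rounds, in which round $l$ uses only $G_l$ and fresh coins. Suppose that $s$ meets $s'$ in round $l$. By (4), the covariance of $(Y^l(s),Y^l(s'))$ is uniformly positive definite. So there is a linear combination $\ell$ of these variables, with bounded coefficients, such that
$$\mathbb E[\ell\,Y_b^l(s)]=1\quad\text{and}\quad\mathbb E[\ell\,Y_b^l(s')]=-1\qquad\text{for all }b.$$

Let $s$ win with probability $(1+\tanh(y\ell))/2$, where $y>0$ is a small constant. Put $\mu=y^{3/2}$. Taylor expansion gives
$$2\,\mathbb E\big[e^{-\mu Y^l_b(s)};\ s\text{ wins}\big]=1-\mu y+O(\mu^2+y^3)\le1-c,$$
and the same bound holds for $s'$.

The contestants of round $l$ and their earlier scores are independent of the edges from $G_l$. By induction on the rounds, the champion $s^*$ therefore satisfies
$$\mathbb E\exp\Big(-\mu\sum_lY_b^l(s^*)\Big)\le(1-c)^R\qquad\text{for every }b.$$
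By Markov's inequality, $i$ fails to be content in $s^*$ with probability at most $me^{\mu C\sqrt R}(1-c)^R\le Ce^{-cR}$. □
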